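# Generalized Planning: Deterministic Instances and Ranked Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when one policy works for all the finite deterministic problems that reduce to a given finite, partially observable, non-deterministic abstraction and satisfy a given trajectory constraint. The constraint and the goal are ω-regular and may refer to hidden states. Such a policy can exist when no finite-state controller works, and then LTL synthesis over the observation projection cannot find it. We show that its existence is nonetheless decidable. Whenever there is a general policy, there is one given by a finite table over *ranked beliefs*. A ranked belief lists the possible states, paired with ways of missing the goal, in the order of their first explanations in a fixed enumeration. The same table works for every countable class of deterministic problems that reduce to the abstraction and satisfy the constraint.

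For an explicit abstraction, with constraint and goal given by deterministic parity automata, the existence problem is in NEXPTIME. For reachability goals it is EXPTIME-complete, and it becomes 3EXPTIME-complete when the constraint is given in LTL.

## 1 Introduction

A general policy must work in every member of a class of planning problems, which is usually infinite [Hu and De Giacomo, 2011; Srivastava et al., 2011]. A standard way to obtain one is to solve a single non-deterministic abstraction of the class [Bonet and Geffner, 2015]. Bonet, De Giacomo, Geffner and Rubin [2017] observed that the abstraction forgets global properties of the concrete problems, and restored them with *trajectory constraints*. When these are LTL formulas over actions and observations, LTL synthesis applies.

Two global properties are shared by all classical planning instances: they are *finite* and *deterministic*. In this work, we ask what an agent gains from knowing this. With a fully observable abstraction, the knowledge does not affect whether a general policy exists. With hidden states it does. Suppose that at each step one of two buttons decreases a counter and the other increases it, and the agent cannot see which is which. In the abstraction every press can be wrong. Yet one policy drives the counter to zero in every finite deterministic instance.

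We show that the existence of such policies is decidable for every finite abstraction and all ω-regular constraints and goals. The policies may need infinite memory, but they have a finite description. The agent enumerates the ways in which it could fail, discards those refuted by the history, and uses the rest to rank the possibilities in its belief. Its action depends on this ranking alone. The proof applies the dual Ramsey theorem to games in which an adversary moves many copies of the hidden state.

Below, we set up the framework and show where the observation projection falls short. We then introduce ranked beliefs, prove that they suffice, and derive the complexity bounds.

## 2 Framework

We use the model of Bonet et al. [2017], with temporally extended goals.

### 2.1 Model

A *partially observable non-deterministic problem* (PONDP) is a tuple $P=\langle S,I,\Omega,Act,T,A,obs,F\rangle$. Its components are the states, initial states, observations, actions and goal states, the applicable actions $A(s)$, the observation $obs(s)$, and the non-empty successor sets $F(a,s)$ for $a\in A(s)$. The set $A(s)$ depends only on $obs(s)$.

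A *transition* is a triple $(s,a,s')$ with $s'\in F(a,s)$. A *trajectory* is a sequence of consecutive transitions that starts in $I$. A *trajectory constraint* $C$ and a *goal* $G$ are sets of infinite trajectories. Throughout, the abstraction $P$ is finite, and $C$ and $G$ are ω-regular.

We assume $A(s)\neq\emptyset$. A dead end can be given an idle loop, with trajectories that use it counted as satisfying the constraint.

**Definition 1 (Instances).** An *instance* of $P$ is a PONDP $Q$ over the same actions and observations, with one initial state and one successor for each state and applicable action. It comes with a map from its states to $S$ that preserves initial states, goal states, observations, applicable actions and transitions. We identify trajectories of $Q$ with their images in $P$. The instance *satisfies* $C$ if all its infinite trajectories are in $C$. The class of finite instances that satisfy $C$ is $\mathrm{Fin}(P,C)$.

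Instances are thus always deterministic. The class $\mathrm{Fin}(P,C)$ is countable up to isomorphism, and there is no bound on the size of its members.

**Example.** The button problem has states *left*, *right* and *zero*, the first two initial. The agent observes $X=0$ in *zero* and $X>0$ elsewhere. Its actions are $l$ and $r$. Doing $l$ in *left* or $r$ in *right* is a decrement and may lead to any state. Doing the other action is an increment and leads to *left* or *right*. The state *zero* is absorbing, and the goal is to reach it. The constraint is the usual one for a counter:
$$C_X:\qquad \Diamond\Box\neg Inc\wedge\Box\Diamond Dec\ \supset\ \Box\Diamond(X=0).$$
Here $Inc$ and $Dec$ are hidden. ∎

### 2.2 Solutions

A *policy* $\mu$ maps each non-empty sequence of observations to an action applicable at the last one. In an instance it generates exactly one infinite trajectory.

**Definition 2 (General Policy).** A policy is *general* for a class of instances if its trajectory is in $G$ in every member of the class.

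Our question is whether $\mathrm{Fin}(P,C)$ has a general policy. This covers both ways in which Bonet et al. use a constraint $C'$. To solve the instances that *satisfy* $C'$, take $C=C'$ and $G=\Diamond T$. To solve all instances *given* $C'$, take $C=\mathsf{true}$ and $G=(C'\supset\Diamond T)$.

### 2.3 The Limits of the Observation Projection

If $P$ is fully observable, the question is one of ordinary synthesis. By the theorem of Büchi and Landweber [1969], either a finite-state policy enforces $C\supset G$ in $P$, or a finite-state environment enforces $C\wedge\neg G$. Such an environment is a member of $\mathrm{Fin}(P,C)$ in which every policy fails. With hidden states there is a third possibility.

**Example (continued).** No finite-state policy is general for $\mathrm{Fin}(P,C_X)$. While it observes $X>0$, such a policy produces an ultimately periodic action sequence. A finite instance can track this sequence, make each of its actions an increment, and move to *zero* on any deviation. This instance satisfies $C_X$ and defeats the policy.

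It follows that no ω-regular constraint on actions and observations that holds throughout the class makes its observation projection solvable. Otherwise the projection would have a finite-state solution, which would be general by the generalization theorem of Bonet et al. [2017]. We will see that a general policy does exist. ∎

### 2.4 Normal Form

First, we take the product of $P$ with deterministic parity automata for $C$ and $G$. Instances lift to the product and project back, preserving finiteness and observable behavior. We may thus assume that each transition $e$ has two priorities $c(e),g(e)\in\{1,\dots,d\}$. A trajectory is in $C$ iff the largest $c$-priority that occurs infinitely often is even, and likewise for $G$ and $g$.

Second, consider the fully observable game in which the agent picks actions and the environment picks successors. Call a state *viable* if the environment can enforce the parity condition $c$ from it. One memoryless strategy $\nu$ does so from all viable states [Zielonka, 1998]. An instance that satisfies $C$ reaches only viable states, so we delete the others. The successor sets stay non-empty.

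Every finite trajectory of $P$ now occurs in a member of $\mathrm{Fin}(P,C)$. The instance follows the trajectory until it ends or the actions deviate, and then follows $\nu$.

A *history* is the sequence of observations and actions of a finite trajectory. Its *belief* $b$ is the set of last states of the trajectories with that history. All states in $b$ have the same observation and the same applicable actions $A(b)$. The *successors* of $b$ under $a$ are the non-empty sets
$$\{s' : s'\in F(a,s)\text{ for some }s\in b,\ obs(s')=\omega\},\qquad \omega\in\Omega.$$

## 3 Ranked Beliefs

Let $\mathit{Odd}$ be the set of positive odd numbers up to the largest $g$-priority. A *label* is an element of $K=S\times\mathit{Odd}$, and $K_b=b\times\mathit{Odd}$.

For a finite or infinite word $x$ over a finite alphabet, let $\rho(x)$ be the word that keeps only the first occurrence of each letter. For instance, $\rho(bbabca)=bac$.

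Fix a countable class of instances. A *hypothesis* is a triple $(Q,t,p)$ with $Q$ in the class, $t\in\mathbb N$ and $p\in\mathit{Odd}$. It describes a way to fail: the instance is $Q$, no $g$-priority exceeds $p$ from step $t$ on, and $p$ recurs forever.

A history *refutes* $(Q,t,p)$ if $Q$, under the same actions, produces a different observation or takes a transition with $g$-priority above $p$ at some step $\geq t$. An unrefuted hypothesis has the label $(s,p)$, where $s$ is the current abstract state of $Q$.

**Definition 3 (Ranked Policy).** Fix an enumeration of the hypotheses. The *ranked belief* of a history is the pair $(b,\rho(x))$, where $b$ is its belief and $x$ lists the labels of the unrefuted hypotheses in order. A *ranked policy* is a function $f$ that assigns an action in $A(b)$ to each belief $b$ and each non-empty repetition-free word over $K_b$. It induces the policy $\mu_f$ that applies $f$ to the current ranked belief.

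If a history occurs in a member of the class, some hypothesis is unrefuted, since $t$ can be large. On other histories $\mu_f$ is arbitrary. The function $f$ is a finite table that mentions neither the class nor the enumeration.

**Theorem 4 (Completeness of Ranked Policies).** *Let $P$ be finite and let $C$ and $G$ be ω-regular, in normal form. The following are equivalent:*

*(a) $\mathrm{Fin}(P,C)$ has a general policy.*

*(b) Every countable class of instances that satisfy $C$ has a general policy. The instances need not be finite.*

*(c) There is one ranked policy $f$ such that $\mu_f$ is general for every such class and every enumeration of its hypotheses.*

The proof is in Section 4.

**Example (continued).** In the button problem, give $g$-priority 2 to the loops at *zero* and 1 to all other transitions. Labels are then just states. Let $f$ press the button that decrements $X$ in the first-ranked state.

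Suppose that $X=0$ is never observed. Then the hypotheses about the true instance are never refuted, so there is a first hypothesis that is never refuted. It eventually heads the list. From then on every action is a decrement in its instance while $X$ stays positive, contradicting $C_X$. ∎

Other goals require the agent to weigh several hypotheses against each other.

**Example.** An agent with no sensors can *wait* or *cross* a yard. A guard, initially *ready*, can look once between crossings. Waiting takes *ready* to *ready* or *looking*, and takes *looking* and *spent* to *spent*. Crossing leads to *ready* or *looking*. The goal is to cross infinitely often and be seen finitely often. Thus waiting has $g$-priority 1, crossing from *looking* has priority 3, and other crossings have priority 2. There is no constraint. No policy achieves this goal on all trajectories of the abstraction.

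Let $f$ wait exactly when $(\mathit{looking},3)$ appears before every label $(s,1)$. Waiting refutes no hypothesis. If the agent waited forever, the finitely many hypotheses ahead of the first one with $p=1$ would eventually stop looking, and $f$ would cross. So the agent crosses infinitely often, and each hypothesis with $p=1$ is eventually refuted. For the true instance $Q$, the hypothesis $(Q,0,3)$ therefore comes to precede all remaining ones with $p=1$. After that the agent is never seen. ∎

## 4 Generalized Planning as a Token Game

For each $m\geq1$ we define a fully observable game $\Gamma_m$. A position is a pair $(b,x)$ with $x\in K_b^m$, where $x_i$ is the label of *token* $i$. In a move, the agent picks $a\in A(b)$. The adversary then picks a successor $b'$ of $b$ under $a$, and any $x'\in K_{b'}^m$. Each token receives a *grade*:

- Token $i$ *steps* if $x_i=(s,p)$, $x'_i=(s',p)$, and $e=(s,a,s')$ is a transition with $g(e)\leq p$. Its grade is $c(e)$, and it *rings* if $g(e)=p$.
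- Otherwise the token *jumps*. Its grade is $2d+1$, and it does not ring.

A token is *sound* in a play if the largest grade that it receives infinitely often is even. A sound token therefore jumps finitely often, and then follows a path that meets the constraint.

The adversary wins a play if, for some $i$, tokens $1,\dots,i$ are sound and token $i$ rings infinitely often. The agent *wins $\Gamma_m$* if it wins from every position whose belief is initial.

**Lemma 5.** *There is a set $Z$ of beliefs such that one memoryless strategy of the agent wins $\Gamma_m$ from all positions with belief in $Z$, and keeps the belief in $Z$. From every other position the adversary wins with finite memory.*

*Proof.* The agent wins a play iff all tokens ring finitely often, or there is an unsound token $\ell$ such that all earlier tokens ring finitely often. The second case says that for some $\ell$ and some odd $q$:

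- token $\ell$ receives grade $q$ infinitely often, and
- only finitely many moves give it a larger grade or ring an earlier token.

So the agent has a Rabin objective. In a finite Rabin game, the Rabin player has one memoryless strategy that wins on its whole winning region, and the opponent wins elsewhere with finite memory [Klarlund, 1994; Zielonka, 1998].

The choices available at $(b,x)$ do not depend on $x$, and the winner of a play does not depend on its first move. Hence the winner at $(b,x)$ depends only on $b$, and a winning strategy stays in the winning region. ∎

**Lemma 6.** *If $\mathrm{Fin}(P,C)$ has a general policy, the agent wins $\Gamma_m$ for every $m$.*

*Proof.* Suppose the adversary wins from a position with an initial belief. View its strategy as a finite machine that answers each applicable action with the next position. Let $\mu$ be any policy, and play it against this machine by showing it the observations of the beliefs.

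Let $i$ be the first token that rings infinitely often in this play. Since the adversary wins, token $i$ is sound. Choose a time $t$ after which token $i$ never jumps and no earlier token rings. Let $(s,p)$ be its label at time $t$. Since $s$ is in the belief, some finite trajectory $\tau$ ends in $s$ and has the history of the play up to time $t$.

Define a finite instance $Q$ with three phases.

1. It follows $\tau$ as long as the actions are those of $\tau$.
2. From the end of $\tau$, it simulates the machine from its state at time $t$. The abstract state of $Q$ is the state in the label of token $i$. This continues as long as the machine answers with moves in which token $i$ steps and no earlier token rings.
3. On the first action not covered by these rules, and from then on, it follows $\nu$.

An infinite trajectory that enters phase 3 is in $C$. One that stays in phase 2 corresponds to a play won by the adversary in which the tokens before $i$ ring finitely often. The index witnessing that win is at least $i$. So token $i$ is sound, and the trajectory is again in $C$. Hence $Q\in\mathrm{Fin}(P,C)$.

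In $Q$, the policy $\mu$ reproduces the original play. The largest recurring $g$-priority of its trajectory is $p$, which is odd. So $\mu$ is not general. ∎

No fixed number of tokens suffices for all problems. Suppose that at each step a hidden guard watches one of $k$ doors, and the agent must pick a door and be seen only finitely often. The agent wins $\Gamma_m$ for $m<k$ by picking a door without a token. It loses $\Gamma_k$ when one token stays on each door. We need a finite object that accounts for all $m$ at once.

### 4.1 Certificates

Let $\Lambda=K\times\{1,\dots,2d+1\}\times\{0,1\}\times K$. A *summary* is a triple $\sigma=(b,z,b')$, where $b,b'$ are beliefs and $z$ is a non-empty word over $\Lambda$. We write $\rho(\sigma)=(b,\rho(z),b')$.

The summary of a non-empty finite path in $\Gamma_m$ consists of its first and last beliefs and one letter per token. That letter records the token's first label, its largest grade, whether it rang, and its last label.

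The product of $(b,z,b')$ and $(b',z',b'')$ is defined when $|z|=|z'|$ and each $z_i$ ends with the label that starts $z'_i$. It keeps the outer beliefs and labels, and takes the maxima of the grades and of the bits, token by token. The summary of a concatenation of paths is the product of their summaries.

A summary $(b,z,b')$ is *bad* if:

- $b=b'$ and every letter of $z$ starts and ends with the same label, and
- some letter has bit 1, and this letter and all earlier ones have even grades.

A summary $\sigma$ is bad iff $\rho(\sigma)$ is bad, because the witnessing letter can be taken at its first occurrence.

**Definition 7 (Certificate).** A *certificate* consists of a set $Z$ of beliefs, a ranked policy $f$, and a set $R$ of summaries with repetition-free words, such that:

- **C1.** $Z$ contains the initial beliefs. If $b\in Z$, it also contains all successors of $b$ under every action $f(b,y)$.
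- **C2.** If $\sigma$ summarizes a move of some $\Gamma_m$ from $(b,x)$, with $b\in Z$ and action $f(b,\rho(x))$, then $\rho(\sigma)\in R$.
- **C3.** If $\rho(\sigma),\rho(\sigma')\in R$ and $\sigma\sigma'$ is defined, then $\rho(\sigma\sigma')\in R$.
- **C4.** No member of $R$ is bad.

**Lemma 8.** *It suffices to check C2 and C3 for exactly $m_0=|\Lambda|^2$ tokens.*

*Proof.* In C2, the data of token $i$ is the pair $(x_i,x'_i)$. In C3 it is $(z_i,z'_i)$. In both cases there are at most $m_0$ possible pairs, and every word in the condition is computed from these pairs letter by letter. So deleting or appending a token whose pair occurs earlier changes none of the words after $\rho$ is applied. These operations bring the number of tokens to $m_0$. ∎

**Lemma 9.** *If $(Z,f,R)$ is a certificate, then $f$ has property (c) of Theorem 4.*

*Proof.* Fix a class and an enumeration, and suppose that $\mu_f$ fails in a member $Q$. Let $p$ be the largest recurring $g$-priority of its trajectory. Then $p$ is odd, and for some $t$ the hypothesis $(Q,t,p)$ is never refuted along this execution.

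Only finitely many hypotheses precede it. From some time $n_0$ on, all those that are ever refuted have been refuted. So there are fixed hypotheses $H_1,\dots,H_j=(Q,t,p)$ that are the first $j$ unrefuted ones at every time $n\geq n_0$.

Let $(b^n,y^n)$ be the ranked belief at time $n$. Let $x^n$ consist of the labels of $H_1,\dots,H_j$ followed by $y^n$, with $y^n$ padded to length $|K|$ by repeating its last letter. Then $\rho(x^n)=y^n$. The positions $(b^n,x^n)$ for $n\geq n_0$ form a play of $\Gamma_{j+|K|}$ with actions $f(b^n,\rho(x^n))$. Its beliefs lie in $Z$ by C1.

Since $H_1,\dots,H_j$ are never refuted, each of the first $j$ tokens eventually steps forever along a trajectory of an instance that satisfies $C$. These tokens are therefore sound. Token $j$ rings infinitely often.

Take a segment of the play that starts and ends at the same position and contains exactly the moves that occur infinitely often. Its summary $\sigma$ is bad. By C2, C3 and induction on the length of the segment, $\rho(\sigma)\in R$. This contradicts C4. ∎

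### 4.2 From Many Tokens to Rankings

A strategy for many tokens can be used against fewer tokens, by letting each of the few stand for a group that moves together. We choose the groups so that the strategy can only detect the order of first occurrences.

Write $[m]=\{1,\dots,m\}$. A map $\theta:[M]\to[m]$ is *rigid* if it is surjective and
$$\min\theta^{-1}(1)<\dots<\min\theta^{-1}(m).$$
Compositions of rigid maps are rigid. For a word $x$ of length $m$, let $x\theta$ be the word of length $M$ whose $j$-th letter is $x_{\theta(j)}$. If $\theta$ is rigid, then $\rho(x\theta)=\rho(x)$. We use the same notation for summaries.

**Theorem 10 (Dual Ramsey Theorem; Graham and Rothschild, 1971).** *For all $k\leq m$ and $r$ there is $M$ with the following property. For every $r$-coloring of the rigid maps $[M]\to[k]$, there is a rigid $\theta:[M]\to[m]$ such that all maps $\eta\circ\theta$, for rigid $\eta:[m]\to[k]$, have the same color.*

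**Corollary 11.** *For every finite alphabet $\Sigma$ and all $m,r$, there is $M$ with the following property. For every $r$-coloring $\chi$ of $\Sigma^M$, there is a rigid $\theta:[M]\to[m]$ such that $\chi(x\theta)$, for $x\in\Sigma^m$, depends only on $\rho(x)$.*

*Proof.* The conclusion of Theorem 10 can be obtained for all $k\leq m$ simultaneously. Apply it once for each $k$, starting from a large enough $M$, and compose the maps. Later applications preserve the conclusions of earlier ones.

Color a rigid $\eta:[M]\to[k]$ by the table of values $\chi(y\eta)$, where $y$ ranges over the repetition-free words of length $k$. The number of possible tables does not depend on $M$. Let $\theta$ be the resulting map.

Each $x\in\Sigma^m$ equals $\rho(x)\eta$ for a rigid $\eta:[m]\to[k]$, where $k=|\rho(x)|$. Thus $\chi(x\theta)$ is the entry for $\rho(x)$ in the table of $\eta\circ\theta$, and this table depends only on $k$. ∎

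**Lemma 12.** *If the agent wins $\Gamma_m$ for every $m$, there is a certificate.*

*Proof.* For a number $M$ to be chosen, let $Z$ and $f_M$ be the set and the memoryless strategy that Lemma 5 gives for $\Gamma_M$. Let $R_M$ be the set of summaries of non-empty finite paths that start with a belief in $Z$ and follow $f_M$.

Color the words of length $M$ over the disjoint union of $K$ and $\Lambda$ as follows.

- A word $x\in K^M$ gets the partial function $b\mapsto f_M(b,x)$, defined when $b\in Z$ and $x\in K_b^M$.
- A word $z\in\Lambda^M$ gets the set $\{(b,b'):(b,z,b')\in R_M\}$.
- All other words get one default color.

The number of colors is bounded independently of $M$. Choose $M$, and then $\theta:[M]\to[m_0]$, by Corollary 11. For $b\in Z$ and $x\in K_b^{m_0}$, define
$$f(b,\rho(x))=f_M(b,x\theta).$$
For summaries $\sigma$ with $m_0$ tokens, define
$$\rho(\sigma)\in R\iff\sigma\theta\in R_M.$$
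Both definitions are unambiguous by the choice of $\theta$. They cover all non-empty repetition-free words, since these can be padded to length $m_0$. Outside $Z$, let $f$ be arbitrary.

C1 holds because the agent wins $\Gamma_M$ and $f_M$ keeps the belief in $Z$. For the other conditions we work with $m_0$ tokens, using Lemma 8.

For C2, take a move from $(b,x)$ to $(b',x')$ with $b\in Z$, action $f(b,\rho(x))$ and summary $\sigma$. The move from $(b,x\theta)$ to $(b',x'\theta)$ with the same action follows $f_M$ and has summary $\sigma\theta$. So $\rho(\sigma)\in R$.

For C3, the assumptions give paths that follow $f_M$ and have summaries $\sigma\theta$ and $\sigma'\theta$. The first ends at the position where the second starts. Since $f_M$ is memoryless, their concatenation follows it too. Its summary is $(\sigma\sigma')\theta$, so $\rho(\sigma\sigma')\in R$.

For C4, suppose that $\rho(\sigma)\in R$ is bad. Then $\sigma\theta\in R_M$ is bad, since $\rho(\sigma\theta)=\rho(\sigma)$. It summarizes a cycle that follows $f_M$ from a winning position. Repeating the cycle forever gives a play won by the adversary, a contradiction. ∎

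*Proof of Theorem 4.* Clearly (c) implies (b), and (b) implies (a). Lemmas 6, 12 and 9, in this order, show that (a) implies (c). ∎

The proof also shows that (a) is equivalent to winning every $\Gamma_m$, and to the existence of a certificate.

## 5 Complexity

In this section $P$ is given explicitly, and LTL propositions denote sets of transitions.

**Theorem 13 (Decidability).** *Whether $\mathrm{Fin}(P,C)$ has a general policy is in NEXPTIME when $C$ and $G$ are given by deterministic parity automata, and in 3NEXPTIME when they are given in LTL. If a general policy exists, a program that computes one can be constructed.*

*Proof.* With parity automata, the normal form has polynomial size and can be computed in exponential time. So $|\Lambda|$ and $m_0$ are polynomial. There are exponentially many beliefs and words of length at most $m_0$. By Lemma 8, a certificate can be guessed and checked in exponential time. LTL formulas translate into deterministic parity automata of doubly exponential size [Vardi and Wolper, 1994; Piterman, 2007].

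It is decidable whether a finite instance satisfies $C$, so the hypotheses can be enumerated effectively. By Section 2.4, after any history with belief $b$, every label in $K_b$ belongs to some unrefuted hypothesis. The ranked belief is computed by scanning the enumeration until all these labels have appeared. ∎

For reachability goals we obtain tight bounds.

**Theorem 14 (Reachability Goals).** *Let $G=\Diamond T$. Whether $\mathrm{Fin}(P,C)$ has a general policy is EXPTIME-complete when $C$ is given by a deterministic parity automaton, and 3EXPTIME-complete when $C$ is given in LTL.*

*Proof.* **Upper bounds.** Use $g$-priority 1 until $T$ is reached and 2 afterwards. Then $\mathit{Odd}=\{1\}$, and a token rings whenever it steps. The adversary therefore wins a play iff token 1 is sound, so all $\Gamma_m$ have the same winner as $\Gamma_1$. This is a parity game with exponentially many positions and $O(d)$ priorities, which is solvable in exponential time. Translating from LTL adds two exponentials.

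**Lower bounds.** Consider an alternating Turing machine that halts on every branch, has two moves in each non-halting configuration, and does not start in an accepting state. Write its configurations as words of length $L\geq3$ that begin with a separator #, with the control state attached to the scanned symbol. Let halting configurations repeat. Acceptance is EXPTIME-hard for polynomial $L$, and 3EXPTIME-hard for $L=2^{2^n}$ with $n$ polynomial [Chandra et al., 1981].

*Polynomial $L$.* We take $C=\mathsf{true}$. In each round $0,1,\dots$ of $P$, the agent writes a symbol or stops. A symbol carrying a control state also receives a bit that selects the next move. This bit is an observable non-deterministic outcome at universal states, and is chosen by the agent otherwise. In a correct transcript, symbol $i+L$ without its bit is a fixed function of symbols $i-1,i,i+1$, for $i\geq1$.

The hidden state contains a counter modulo $L$. It has an arbitrary initial value and is incremented in each round. A round is *marked* when the counter is zero. A hidden monitor of polynomial size records an error if one of the following is violated:

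1. The transcript starts with #, the initial state and input, and then blanks up to the second #.
2. If round 0 is marked, the second # is written in the next marked round.
3. If $i\geq1$ and $i'$ are consecutive marked rounds, symbol $i'$ is the one determined by symbols $i-1,i,i+1$.

Stopping leads to the goal if there is no error and the last symbol carries an accepting state. Otherwise it leads to a non-goal sink.

If the machine accepts, writing the correct transcript with winning existential choices reaches the goal in every instance.

If it rejects, fix a winning strategy for the universal player on the finite computation tree. Consider the $L$ finite instances that choose bits by this strategy, choose 0 off the tree, and differ in the initial counter value. They give the same observations until the agent stops. A general policy must therefore stop with one transcript that passes the checks for every initial value. By checks 1 and 2, and by induction using check 3, this transcript is a prefix of a correct one that follows the universal strategy. It contains no accepting state, so no policy is general.

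*Doubly exponential $L$.* We replace the counter by a hidden *block* emitted at the start of each round. The agent idles during a block and observes only where it ends. A block is a sequence of cells. A cell consists of $n$ steps that emit address bits, and one step that emits two data bits, *old* and *new*.

The addresses, the old bits and the number of cells are non-deterministic. Using one carry bit, $P$ makes the new bits of a block encode the number in its old bits plus one, discarding overflow. It marks the round if all old bits are zero.

At the end of a block the agent has a further action, *test*. After it, the agent chooses $n$ address bits and enters a non-goal sink.

The constraint has two parts. The first is the standard polynomial-size formula saying that each block is finite and its addresses run through $0,\dots,2^n-1$. The second says that if a test occurs, then at the tested address the new bit of the previous block equals the old bit of the last block.

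To express the second part, let $cell$ mark the first step of a cell, $end$ the step following a block, and $one$ a step at which address bit 1 is emitted or chosen. Put
$$last=\neg end\ \mathsf U\ (end\wedge test),\qquad prev=\neg end\ \mathsf U\ (end\wedge\bigcirc last),$$
$$match=cell\wedge\bigwedge_{i<n}\big(\bigcirc^i one\leftrightarrow\Diamond(test\wedge\bigcirc^{i+1}one)\big).$$
For each $v\in\{0,1\}$ we require
$$\neg\Big(\Diamond(match\wedge prev\wedge\bigcirc^n new_v)\ \wedge\ \Diamond(match\wedge last\wedge\bigcirc^n old_{1-v})\Big).$$

An instance must satisfy the constraint on all its trajectories, and every address can be tested after every block. Hence its blocks implement a counter modulo $L$. Conversely, the instances that maintain such a counter explicitly are finite and satisfy the constraint. A test never reaches the goal, so the argument for polynomial $L$ applies unchanged. ∎

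The LTL bound is one exponential above the 2EXPTIME bound of Bonet et al. [2017] for the observation projection. In our reduction, the extra exponential comes from requiring instances to satisfy a constraint on hidden states.

Theorems 4 and 13 also apply to automata. A non-deterministic automaton is *ω-explorable* if there are countably many strategies, each building a run letter by letter, such that every accepted word receives an accepting run from one of them. Hazard and Kuperberg [2023] showed that this property is decidable for safety and co-Büchi automata, leaving the Büchi case open; see also Hazard et al. [2024].

**Corollary 15.** *ω-explorability is decidable for parity automata, and finite-memory strategies suffice to witness it.*

*Proof.* Complete the automaton $\mathcal A$ with a rejecting sink, and view it as a PONDP with one observation and with letters as actions. Strategies are instances, and policies are infinite words. Let $C=\mathsf{true}$. Let $G$ say that the word is in $L(\mathcal A)$ and the run is rejecting, which is ω-regular. A non-empty countable class witnesses ω-explorability iff it has no general policy. By Theorem 4, such a class exists iff the finite instances form one, and Theorem 13 decides this. ∎

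## 6 Discussion

Knowing that the concrete problems are finite and deterministic can make a class solvable when its abstraction is not. For finite abstractions with ω-regular constraints and goals, ranked beliefs suffice to exploit this knowledge, and whether it yields a general policy is decidable.

Earlier procedures for generalized planning cover finite sets of instances and one-dimensional classes [Hu and De Giacomo, 2011], qualitative numerical problems [Srivastava et al., 2011; Bonet and Geffner, 2020], and fully observable abstractions with LTL or fairness assumptions [Bonet et al., 2017; Aminof et al., 2019; Rodriguez et al., 2021]. They produce finite-state controllers, so they cannot solve the button problem. Kupferman et al. [2011] study synthesis against finite-state environments of a given size, whereas no bound is given here. If the hidden choices are random instead, almost-sure achievement of co-Büchi goals is undecidable [Baier et al., 2008].

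The closest technical work is on population control [Bertrand et al., 2019] and explorable automata [Hazard and Kuperberg, 2023], from which we take the idea of playing against arbitrarily many tokens. Our games add observations, a constraint on the tokens, and an order that governs their jumps. The game $\Gamma_1$ resembles the belief–state construction of Chatterjee et al. [2007].

Several other ingredients have known sources. Following the first unrefuted hypothesis is Gold's [1967] identification by enumeration, and ranked possibilities are familiar from belief revision [Spohn, 1988]. The set $R$ is a transition invariant, as in termination analysis [Lee et al., 2001; Podelski and Rybalchenko, 2004]. Using a Ramsey theorem to reduce a search to finitely many canonical objects follows Bodirsky et al. [2013]. Hidden checks in lower bounds go back to Reif [1984]. To our knowledge, the completeness of ranked policies and the use of the dual Ramsey theorem on token games are new.

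Three limitations remain. For arbitrary parity goals we do not close the gap between EXPTIME-hardness and membership in NEXPTIME. Ranked beliefs are computable, but we give no efficient way to maintain them. Finally, the results concern deterministic instances and do not cover classes whose members are themselves non-deterministic.
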